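# Fast Near-Optimal Reconstruction of Oversampled Random Signals in the DCT Domain from Samples Lost in Long Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*—When samples are missing at independent random positions, the known fast reconstruction methods can need many more samples than an exhaustive search. We show that this gap can be closed when the samples are lost in long bursts. The signal has independent discrete cosine transform (DCT) coefficients with a known symmetric distribution of finite variance, except in a known and arbitrarily narrow empty band. It is observed in white Gaussian noise, and the losses follow a two-state Markov chain. If the mean burst length exceeds a constant that does not depend on the signal length $N$, an algorithm with $O(N\log N)$ operations comes within any prescribed tolerance of an explicit mean square error as $N\to\infty$. For all but countably many sampling rates, and as the empty band shrinks, no estimator improves on this error, for any burst length or for independent losses. In particular, signals with a fraction $\rho$ of nonzero, continuously distributed coefficients are stably reconstructed from any fraction $\delta>\rho$ of their ordinary time samples. The reason is that burst losses couple neighboring frequencies, so that the reconstruction spreads from the empty band through the whole spectrum.**

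***Index Terms*—Burst losses, compressed sensing, discrete cosine transform, mean square error, spatial coupling.**

## I. Introduction

Audio signals lose samples through clicks, scratches and dropped packets. The lost samples can often be restored because the signal is concentrated in the DCT domain [1], [2]. The basic questions are how small the reconstruction error can be, and whether a fast algorithm can attain it.

Stanković and Brajović [1] treated the missing samples as a noise in the DCT coefficients and calculated its variance. From it they derived a formula for the error of a $K$-component reconstruction from $M$ out of $N$ samples. They also tested the formula on samples lost in blocks. Their derivation presumes that the $K$ strongest components have been detected, and it retains the leading order in $K/M$. When $K$, $M$ and $N$ are comparable, detection is the main difficulty.

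In that regime, and for Gaussian measurement matrices, stable reconstruction of random sparse signals is possible whenever $M/N>K/N$ [3]. The minimal error is given by the replica formula [4], [5]. Tulino, Caire, Verdú and Shamai [6] conjectured that such a formula gives the mutual information for partial Fourier matrices. Li, Fan, Sen and Wu [7] proved it for rotationally invariant matrices under a high-temperature condition, and asked whether it is universal.

The standard fast algorithms stay well away from this limit. For $K/N=0.4$, $\ell_1$ minimization with a partial DCT matrix needs $M/N\approx0.75$ [8]. Message passing with Gaussian measurements and amplitudes needs $M/N\approx0.59$ [9]. Its versions for partial orthogonal matrices [10]–[13] can also stop at a poor fixed point.

Spatial coupling [14] removes this gap by giving the measurement matrix a band structure [9], [15]. Coupled matrices have also been assembled from Fourier or rotationally invariant blocks [16], [17]. None of these measurements is a sample of the signal. The closest work is that of Javanmard and Montanari [18]. They replaced instantaneous samples with Gabor coefficients and observed the optimal rate numerically.

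The main result of this paper is that ordinary samples suffice, provided that they are lost in long bursts and the signal is slightly oversampled. Bursts of length about $L$ confine the leakage of each coefficient to a frequency neighborhood of width about $1/L$. They therefore produce spatial coupling without any design of the measurements, and the empty band serves as the seed. For independent symmetric coefficients with a known distribution, we prove that a fast algorithm then comes arbitrarily close to an explicit error (Theorem 2). We also prove a matching lower bound for narrow empty bands (Theorem 3). As a by-product, the DCT counterpart of the conjecture in [6] follows for these distributions.

Several ideas are borrowed. The iteration is a version of the algorithms in [10], [11] with frequency-dependent variances. Its analysis uses tree expansions and sign symmetry, as in [12], [13], [19]. Excluding a stationary front by translating it comes from [15], [20], and the area argument from [21]. The new ingredients are the leakage operator of a burst pattern and an exact conservation law for it.

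Section II defines the model. The noise caused by burst losses is analyzed in Section III. Section IV contains the main theorem, and Section V the lower bound. Sparse signals are considered in Section VI.

## II. Basic Definitions

### A. Signal and Losses

Let $\theta_k=\pi k/N$, $a_0=\sqrt{1/N}$, and $a_k=\sqrt{2/N}$ for $k>0$. The signal is

$$x(n)=\sum_{k=0}^{N-1}a_kX_k\cos\big(\theta_k(n+\tfrac12)\big),\qquad n=0,\dots,N-1,$$

or $\mathbf x=\mathbf C^T\mathbf X$, where $\mathbf C$ is the orthogonal DCT matrix.

Fix $0\le\alpha<1$. In the *empty band*, $\theta_k\ge(1-\alpha)\pi$, we have $X_k=0$. In the remaining *occupied band*, the $X_k$ are independent copies of a symmetric random variable $X$ with finite variance. No sparsity is assumed. The noisy signal is

$$\mathbf y=\mathbf C^T\mathbf V,\qquad \mathbf V=\mathbf X+\sigma\mathbf Z,$$

where $\sigma>0$ and $\mathbf Z$ is an independent standard Gaussian vector. This is the same as adding white noise to $x(n)$.

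To describe the losses, cut the real line at the points of a unit-rate Poisson process. Mark each segment independently by 1 with probability $\delta\in(0,1)$, and by 0 otherwise. Let $\xi(s)$ be the mark at $s$. The sample $y(n)$ is available when $\xi(n/L)=1$.

The available positions are known and independent of $\mathbf y$. They form a two-state Markov chain, as in Gilbert's model [22], and $M/N\to\delta$. For large $L$, the mean length of a lost burst is about $L/\delta$. By $L=0$ we denote independent losses. All parameters are fixed as $N\to\infty$.

### B. The Scalar Problem

Let $V=X+\sigma Z$ and $R_\tau=V+\sqrt\tau\,G$, with independent standard Gaussian $Z$ and $G$. Denote the differential entropy of $R_\tau$ by $h(\tau)$ and its Fisher information by $j(\tau)$. We use de Bruijn's identity $h'=j/2$ [23] and the standard identities for the minimum mean square error,

$$\operatorname{mmse}(V|R_\tau)=\tau-\tau^2j(\tau),\qquad \operatorname{mmse}(X|R_\tau)=(\sigma^2+\tau)-(\sigma^2+\tau)^2j(\tau).\tag{1}$$

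Put

$$\omega(\tau)=\frac1{j(\tau)}-\tau,\qquad c=\frac{1-\delta}{\delta},\qquad w_{\max}=\sigma^2+EX^2 .$$

The function $\omega$ is continuous. By the Stam and Cramér–Rao inequalities [23], it is nondecreasing and takes values in $[\sigma^2,w_{\max}]$.

The error formula is defined through

$$\Phi_\delta(\tau)=h(\tau)-\frac{1-\delta}{2}\log\tau,\qquad\tau>0.\tag{2}$$

This function tends to infinity at both ends. Its stationary points satisfy $\tau j(\tau)=1-\delta$, or equivalently $\tau=c\,\omega(\tau)$. Let $\tau_\delta$ be its largest *global* minimizer, and set

$$\mathcal E_\delta=\operatorname{mmse}(X|R_{\tau_\delta})=(\sigma^2+\tau_\delta)\Big(\delta-(1-\delta)\frac{\sigma^2}{\tau_\delta}\Big).\tag{3}$$

The minimum of (2) is concave in $\delta$, and every minimizer $\tau$ gives a supergradient $\frac12\log\tau$. Hence the minimizer is unique for all but countably many $\delta$.

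## III. Observations Lost in Bursts

### A. The Leakage Variance

A coefficient can be estimated by applying the transform with a window that vanishes at the missing samples and has mean one. The errors in the other coefficients then leak into the estimate through the spectrum of the window. We now define the smallest possible leakage.

Let $\mathcal H$ be the complex Hilbert space of square integrable functions of the process $\xi$, and let $1$ be the constant function. Let $P$ be multiplication by $\xi(0)$. The time shifts form a unitary group $e^{is\Lambda}$, with $\Lambda1=0$. The process is mixing, so the spectral measure of any vector orthogonal to $1$ has no atoms.

A *profile* is a Borel function $w$ on $\mathbb R$, bounded between two positive constants. It represents the error variance as a function of frequency. Define

$$\mathcal Tw(x)=\min\big\{\langle a-1,\;w(x+\Lambda)(a-1)\rangle:\ a\in P\mathcal H,\ \langle1,a\rangle=1\big\}.\tag{4}$$

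The map $\mathcal T$ is monotone, is homogeneous of degree one, and commutes with translations.

Let $K(x)=Pw(x+\Lambda)P$, acting on $P\mathcal H$. The quadratic form in (4) equals $\langle a,K(x)a\rangle-w(x)$. Minimizing it gives

$$\frac1{w(x)+\mathcal Tw(x)}=\langle P1,K(x)^{-1}P1\rangle.\tag{5}$$

*Example 1:* For constant $w$, (5) gives $\mathcal Tw=cw\approx w(N-M)/M$. This is the variance found in [1], after the initial DCT estimate is scaled by $N/M$.

*Lemma 1:* Suppose that the profiles $w_m$ have common positive bounds, and that $w_m(x_m+\lambda)\to w(x+\lambda)$ for all but countably many $\lambda$. Then $\mathcal Tw_m(x_m)\to\mathcal Tw(x)$.

*Proof:* Since $a-1\perp1$, the values at $\lambda=0$ do not affect (4), and we may set them all equal to one. The operators $w_m(x_m+\Lambda)$ then converge strongly, by dominated convergence. Their compressions to $P\mathcal H$ are uniformly positive, so the inverses also converge strongly. Now apply (5). ∎

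In particular, if $w$ is nondecreasing with limits $w_\pm$ at $\pm\infty$, then $\mathcal Tw$ is continuous and nondecreasing, with limits $cw_\pm$.

*Lemma 2 (conservation law):* For every continuous nondecreasing profile $w$,

$$\int_{\mathbb R}\frac{dw(x)}{w(x)+\mathcal Tw(x)}=\delta\log\frac{w_+}{w_-}.\tag{6}$$

*Proof:* Let $B(x)$ be a linear combination of products $Pg_1(x+\Lambda)P\cdots g_m(x+\Lambda)P$, with bounded continuous $g_i$. Let $\phi\ge0$ be smooth with compact support. We first show that

$$\int\|\phi^{1/2}(x+\Lambda)B(x)1\|^2dx=\int\phi(x)\|B(x)^*1\|^2dx.\tag{7}$$

For Schwartz functions $g_i(x)=\int e^{ixs}\check g_i(s)\,ds$ we have

$$\langle1,Pg_1(x+\Lambda)\cdots g_m(x+\Lambda)P1\rangle=\int e^{ix\sum s_i}\,E\big[\xi(0)\xi(s_1)\xi(s_1+s_2)\cdots\xi(\textstyle\sum s_i)\big]\prod_i\check g_i(s_i)\,ds_i .$$

Expand both integrands of (7) in this way, using $\phi(x)1=\phi(x+\Lambda)1$ on the right. Each is the Fourier transform of a continuous integrable function of $\sum s_i$. Each is also nonnegative, so its integral is $2\pi$ times the value of that function at zero. On the set $\sum s_i=0$, stationarity and $\xi^2=\xi$ make the expectation invariant under cyclic permutations of the $s_i$. The terms on the two sides of (7) differ by such permutations. This proves (7) for Schwartz functions.

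For general $g_i$, take bounded pointwise approximations by Schwartz functions. Identity (7), applied to differences of approximants, shows that the vectors on its left side form a Cauchy sequence in $L^2(\mathbb R;\mathcal H)$. They also converge for each $x$, so (7) passes to the limit.

Now let $w$ be smooth, with $w'$ of compact support. Differentiate $\langle P1,K(x)^mP1\rangle$, and apply the polarized form of (7), with $\phi=w'$, to each of the $m$ terms. Since $K(x)\to w_\pm P$ strongly as $x\to\pm\infty$, we obtain

$$\delta\,(w_+^m-w_-^m)=\int w'(x)\,\langle P1,mK(x)^{m-1}P1\rangle\,dx .$$

Approximating $1/z$ uniformly by polynomials on $[w_-,w_+]$ and using (5) gives (6).

A general $w$ is a uniform limit of such smooth profiles. The bounded continuous integrands in (6) then converge uniformly, and the measures $dw$ converge weakly. This completes the proof. ∎

*Example 2:* Let $w$ approach a step from $w_-$ to $w_+$. By Lemmas 1 and 2, the leakage $\tau$ at the step satisfies $(w_++\tau)/(w_-+\tau)=(w_+/w_-)^\delta$. Thus $\tau\to0$ as $w_-\to0$. A coefficient next to an accurately known band can itself be estimated accurately, at any sampling rate.

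### B. The Iterative Reconstruction

Assume $L>0$. For an even, continuous, $2\pi$-periodic profile $w$, put

$$\mathcal T_Lw(\theta)=\mathcal T[w(\cdot/L)](L\theta).$$

This is again such a profile, as shown in Appendix A.

Let $b$ be the even periodic profile that equals $w_{\max}$ on $[0,(1-\alpha)\pi]$, equals $\sigma^2$ on $[(1-\alpha/2)\pi,\pi]$, and is linear in between. For $\alpha=0$, take $b=w_{\max}$. For a small $\eta>0$, define

$$w_0=w_{\max},\qquad \tau_t=\mathcal T_Lw_t,\qquad w_{t+1}=\eta+\min\{b,\ \omega(\tau_t)\}.\tag{8}$$

Let $\boldsymbol\Pi=\mathbf C\operatorname{diag}(\xi(n/L))\mathbf C^T$. Then $\boldsymbol\Pi\mathbf V$ is the DCT of the record with zeros at the missing positions. Write $\mathbf D(g)=\operatorname{diag}(g(\theta_k))$. Let $\mathbf J_t$ be the inverse of $\boldsymbol\Pi\mathbf D(w_t)\boldsymbol\Pi$ on the range of $\boldsymbol\Pi$, extended by zero.

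Starting from $\tilde{\mathbf V}^0=\mathbf d^0$, the iteration is

$$\mathbf Y^t=\tilde{\mathbf V}^t+\mathbf D(w_t+\tau_t)\,\mathbf J_t\,(\boldsymbol\Pi\mathbf V-\tilde{\mathbf V}^t),\tag{9}$$

$$\tilde V_k^{t+1}=\begin{cases}Y_k^t-\dfrac{\varphi(Y_k^t)}{E\varphi'(R_{\tau_t(\theta_k)})}+d_k^{t+1}&\text{in the occupied band},\\[2mm] d_k^{t+1}&\text{in the empty band}.\end{cases}\tag{10}$$

It remains to specify $\varphi$ and $\mathbf d^t$. If $Y_k^t=V_k+\sqrt\tau G$, Gaussian integration by parts shows that the first line of (10), without $d_k^{t+1}$, estimates $V_k$ with error variance

$$\frac{E\varphi(R_\tau)^2}{(E\varphi'(R_\tau))^2}-\tau.\tag{11}$$

The infimum of (11) over odd, smooth, compactly supported $\varphi$ is $\omega(\tau)$. It is approached when $\varphi$ approximates the score function of $R_\tau$ in mean square. By compactness, for each $t$ we can divide the occupied band into finitely many intervals and choose one $\varphi$ on each, so that (11), with $\tau=\tau_t(\theta)$, is below $w_{t+1}(\theta)$.

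The $d_k^t$ are independent centered Gaussian dithers. Their variances raise the predicted error variance of $\tilde V_k^t$ to exactly $w_t(\theta_k)$, in both bands. They serve only to simplify the analysis.

Let $\zeta_k$ collect a copy of $X$, the variable $Z_k$, and the standardized dithers at position $k$. The copy of $X$ equals $X_k$ in the occupied band and is unused elsewhere. The $\zeta_k$ are independent copies of a symmetric random vector $\zeta$.

*Theorem 1:* Fix $t$. Let $q(\theta,\zeta,r)$ be piecewise continuous in $\theta$ and uniformly Lipschitz in $(\zeta,r)$, with $q(\theta,0,0)$ bounded. For almost every loss pattern,

$$\frac1N\sum_kE\,q(\theta_k,\zeta_k,Y_k^t-V_k)^2\ \longrightarrow\ \frac1\pi\int_0^\pi E\,q\big(\theta,\zeta,\sqrt{\tau_t(\theta)}\,G\big)^2d\theta,$$

where $G$ is independent of $\zeta$.

Thus the missing samples act as a Gaussian noise of variance $\tau_t(\theta)$ at every iteration. The proof is deferred to Appendix A.

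For $\alpha=0$ all profiles are constant. With $\eta=0$, recursion (8) then stops at the largest *stationary point* of $\Phi_\delta$, which can be far above $\tau_\delta$. The next section shows that an empty band removes this obstruction.

## IV. Nonsparse Signal Reconstruction

*Theorem 2:* Fix a symmetric distribution of $X$ with finite variance, $\sigma>0$, $\delta\in(0,1)$ and $\varepsilon>0$. There is a constant $\ell_0$ with the following property. Whenever $\alpha L\ge\ell_0$, the algorithm of Appendix B uses $O(L)$ iterations and $O(N\log N)$ operations, and its output satisfies

$$\limsup_{N\to\infty}\frac1NE\|\hat{\mathbf X}-\mathbf X\|_2^2\le\mathcal E_\delta+\varepsilon\tag{12}$$

for almost every loss pattern, and also on average over the patterns. The constant in the operation count depends on the fixed parameters.

*Proof:* Choose $\delta'<\delta$ and put

$$c'=\frac{1-\delta'}{\delta'},\qquad\bar\tau=\tau_{\delta'},\qquad\bar w=\omega(\bar\tau)=\bar\tau/c'.$$

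Note that $c\bar w<\bar\tau$. As $\delta'\uparrow\delta$, every limit point of $\bar\tau$ minimizes $\Phi_\delta$. We may therefore assume that $\operatorname{mmse}(X|R_{\bar\tau})<\mathcal E_\delta+\varepsilon/2$. We show that (8) brings $\tau_t$ below $\bar\tau$ at all frequencies.

*Step 1: A front cannot stop.* Let $\beta$ be continuous and nondecreasing, equal to $\bar w$ on $(-\infty,-1]$ and to $w_{\max}$ on $[0,\infty)$. Define

$$v_0=w_{\max},\qquad v_{t+1}=\min\big\{\beta,\ \max\{\bar w,\omega(\mathcal Tv_t)\}\big\}.\tag{13}$$

These profiles are nondecreasing in $x$ and decrease in $t$ to a limit $v$. By Lemma 1, $v$ is a fixed point of (13). The function $\tau=\mathcal Tv$ is continuous, and hence so is $v$. The limits of $v$ are $\bar w$ and some $v_+\ge\bar w$. Those of $\tau$ are $c\bar w$ and $cv_+$.

Suppose that $v_+>\bar w$. Then $\omega(cv_+)=v_+$, and so $cv_+>\bar\tau$. Consider

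$$\Psi(w,\tau)=\delta\log w-\log(w+\tau)+2h(\tau),$$

whose partial derivatives are

$$\partial_w\Psi=\frac\delta w-\frac1{w+\tau},\qquad\partial_\tau\Psi=\frac1{\omega(\tau)+\tau}-\frac1{w+\tau}.\tag{14}$$

Integrate $d\Psi$ along the continuous monotone curve $(v(x),\tau(x))$.

- By Lemma 2, the integral of $\partial_w\Psi\,dv$ is zero.
- Where $\tau(x)<\bar\tau$, we have $v=\bar w$. The integral of $\partial_\tau\Psi\,d\tau$ over this part is $\Psi(\bar w,\bar\tau)-\Psi(\bar w,c\bar w)$.
- Where $\tau(x)\ge\bar\tau$, we have $v\le\omega(\tau)$, and so $\partial_\tau\Psi\le0$.

Consequently,

$$\Psi(v_+,cv_+)\le\Psi(\bar w,\bar\tau).\tag{15}$$

On the other hand, (14) and the monotonicity of $\omega$ show that $\Psi(v_+,\cdot)$ is maximal at $cv_+$. Moreover,

$$\Psi(w,c'w)=(\delta-\delta')\log w+2\Phi_{\delta'}(c'w)+\text{const}.$$

Since $c'\bar w$ minimizes $\Phi_{\delta'}$ and $v_+>\bar w$, it follows that

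$$\Psi(v_+,cv_+)\ge\Psi(v_+,c'v_+)>\Psi(\bar w,\bar\tau).$$

This contradicts (15). Hence $v\equiv\bar w$.

*Step 2: A finite seed is enough.* By Step 1, $\mathcal Tv_t(1)\to c\bar w$. Fix $T_0$ with $\mathcal Tv_{T_0}(1)<\bar\tau$. Replace $\beta$ in (13) by

$$\beta_\ell(x)=\max\{\beta(x),\beta(-\ell-x)\},$$

which equals $w_{\max}$ outside $[-\ell,0]$. Call the resulting profiles $v_t^\ell$. By Lemma 1 and induction on $t$, they converge pointwise to $v_t$ as $\ell\to\infty$. We can therefore fix $\ell$ such that $\mathcal Tv^\ell_{T_0}(1)<\bar\tau$. Neither $T_0$ nor $\ell$ depends on $\alpha$ or $L$.

*Step 3: The reconstructed band grows.* Take $\eta=0$ in (8), and view its profiles as functions of $x=L\theta$. They decrease in $t$.

Suppose that $w_s\le\bar w$ on $[x-\ell,x]$. Then $w_{s+t}\le\beta_\ell(\cdot-x)$ for all $t$. Induction gives $w_{s+t}\le v_t^\ell(\cdot-x)$. By Step 2,

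$$w_{s+T_0+1}(x+1)\le\omega(\bar\tau)=\bar w .$$

Thus an interval of length at least $\ell+1$ on which $w_s\le\bar w$ grows by one unit every $T_0+1$ iterations.

The profile $w_1$ equals $\sigma^2\le\bar w$ on an interval of length $\alpha\pi L$. Set $\ell_0=(\ell+1)/\pi$. After $T=1+(T_0+1)\lceil2\pi L\rceil$ iterations a whole period is covered, and $\tau_T\le c\bar w<\bar\tau$.

*Step 4: The error.* Monotonicity and homogeneity give

$$\|\log\mathcal Tw-\log\mathcal T\tilde w\|_\infty\le\|\log w-\log\tilde w\|_\infty .$$

Hence $\tau_T<\bar\tau$ remains true for small $\eta>0$. Add to $Y_k^T$ a last dither of variance $\bar\tau-\tau_T(\theta_k)$. In the occupied band, apply a Lipschitz function that approximates $E[X|R_{\bar\tau}]$ in mean square. In the empty band, output zero. Theorem 1 gives (12) for almost every pattern.

All steps are Lipschitz, uniformly in $N$ and in the pattern. The normalized error is therefore bounded, and (12) also holds on average. The operations are counted in Appendix B. ∎

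We may instead approximate $E[V|R_{\bar\tau}]$ in the last step. By (1), $\operatorname{mmse}(V|R_{\tau_\delta})=\delta\tau_\delta$. Hence, for every $\alpha>0$,

$$\limsup_{L\to\infty}\ \limsup_{N\to\infty}\frac1N\operatorname{mmse}(\mathbf V\mid\text{available samples})\le\delta\tau_\delta+\alpha\sigma^2.\tag{16}$$

## V. Lower Bound on the Reconstruction Error

Let $S$ be the set of available positions, and let $H_N(\delta)=N^{-1}h(\mathbf y_S\,|\,S)$ be the normalized differential entropy of the available samples. Put

$$H(\delta)=\min_{\tau>0}\Big\{h(\tau)-\frac{1-\delta}2\log(2\pi e\tau)\Big\}+\frac{\delta\log\delta+(1-\delta)\log(1-\delta)}2.\tag{17}$$

*Theorem 3:* Let $X$ be symmetric with finite variance, $\sigma>0$ and $\delta\in(0,1)$.

(i) If $\alpha=0$, then $H_N(\delta)\to H(\delta)$ for every $L\ge0$. Equivalently, the mutual information per coefficient tends to $H(\delta)-\frac\delta2\log(2\pi e\sigma^2)$.

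(ii) Suppose that $\Phi_\delta$ has a unique minimizer. For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $L\ge0$ and all estimators,

$$\liminf_{N\to\infty}\frac1NE\|\hat{\mathbf X}-\mathbf X\|_2^2\ge\mathcal E_\delta-\varepsilon .$$

Here the expectation includes the loss pattern.

*Proof:* Condition on the division of the positions into segments, and retain each segment with probability $u$. The derivative $H_N'(u)$ is $1/N$ times the sum, over the segments, of the entropy of a segment given the other retained ones. Conditioning reduces entropy, so $H_N$ is concave in $u$. The Gaussian entropy bound and Jensen's inequality give

$$H_N'(u)\le\tfrac12\log\big(2\pi e\,\Delta_N(u)\big),\qquad \Delta_N(u)=\frac{\operatorname{mmse}(\mathbf V\,|\,\mathbf y_S,S)}{(1-u)N}\in[\sigma^2,w_{\max}].\tag{18}$$

The same concavity applies to the parts of a single segment. It shows that retaining the parts independently gives at least as much entropy as retaining them together. By thinning the Poisson process, we conclude that $H_N$ is nonincreasing in $L$.

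Introducing the empty band lowers $NH_N$ by the information that $\mathbf y_S$ carried about the removed coefficients. It therefore lowers $H_N$ by an amount between $0$ and $\alpha EX^2/(2\sigma^2)$.

*Upper bound in (i).* It suffices to treat $L=0$. Suppose that each missing sample is also observed, with an additional Gaussian noise of variance $s$. Let $F(u,s)$ be the normalized entropy of all $N$ observations. Then $F(0,s)=h(s)$ and

$$F(u,s)\ge H_N(u)+\tfrac{1-u}2\log(2\pi es).\tag{19}$$

Write $s(1-m)$ for the average minimal error in estimating $y(n)$, given that $n\notin S$. De Bruijn's identity and the vector form of (1) give $\partial_sF=(1-u)m/(2s)$.

Conditionally on the other observations, we have

$$h(y(n))-h(y(n)+\sqrt sG)=h\big(y(n)\,\big|\,y(n)+\sqrt sG\big)-h(\sqrt sG).$$

The Gaussian entropy bound therefore gives $\partial_uF\le\frac12\log(1-m)$.

Fix $\tau>0$ and follow the path $s(u)=\tau\delta/(\delta-u)$, for $0\le u<\delta$. Along it,

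$$\frac d{du}\Big[F-\frac{1-\delta}2\log(2\pi es)\Big]\le\frac12\Big[\log(1-m)+\frac{(1-u)m-(1-\delta)}{\delta-u}\Big]\le\frac12\log\frac{\delta-u}{1-u}.$$

The last inequality follows by maximizing over $m$. The integral of the right side over $(0,\delta)$ is the last term of (17). Letting $u\uparrow\delta$ in (19) and minimizing over $\tau$ gives $H_N(\delta)\le H(\delta)$.

*Lower bound in (i).* The function $H$ is locally Lipschitz. Wherever the minimizer in (17) is unique,

$$\partial_uH(u)=\frac12\log\frac{2\pi e\,u\tau_u}{1-u},\qquad\partial_{\sigma^2}H(u)=\frac12j(\tau_u).\tag{20}$$

Since $u\tau_u/(1-u)\in[\sigma^2,w_{\max}]$, we also have $H(u)\to h(0)$ as $u\uparrow1$.

Increasing $L$ and introducing an empty band can only lower $H_N(\delta)$. In the modified model, (18) gives

$$H_N(\delta)\ge h(0)-O(\alpha)-\int_\delta^1\tfrac12\log\big(2\pi e\,\Delta_N(u)\big)\,du .$$

Let $N\to\infty$, then $L\to\infty$, and then $\alpha\to0$. By (16), Fatou's lemma and (20), the lower limit of the right side is at least $h(0)-\int_\delta^1H'(u)\,du=H(\delta)$. This proves (i).

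*Proof of (ii).* The minimal error in $\mathbf x$ at the missing positions is $N(1-\delta)(\Delta_N-\sigma^2)$. By the vector form of (1) and de Bruijn's identity, the minimal error at the available positions is $N(\delta\sigma^2-2\sigma^4\partial_{\sigma^2}H_N)$. Using (18), we obtain

$$\frac1NE\|\hat{\mathbf X}-\mathbf X\|_2^2\ge(1-\delta)\frac{e^{2\partial_\delta H_N}}{2\pi e}+(2\delta-1)\sigma^2-2\sigma^4\partial_{\sigma^2}H_N.\tag{21}$$

The function $H_N$ is concave in $\delta$. It is also concave in $\sigma^2$, because adding noise decreases Fisher information. By (i), $\limsup_N|H_N-H|\le\alpha EX^2/(2\sigma^2)$ at every $(\delta,\sigma^2)$, whatever $L$ is.

Bounding the derivatives by difference quotients shows that, for small $\alpha$ and large $N$, they are arbitrarily close to those in (20). With the values (20), the right side of (21) equals

$$\delta\tau_\delta+(2\delta-1)\sigma^2-(1-\delta)\sigma^4/\tau_\delta=\mathcal E_\delta .$$

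This completes the proof. ∎

## VI. Application to Sparse Signals

*Corollary:* Let $X$ be zero with probability $1-\rho$, and otherwise have a symmetric density with finite variance. For every $\delta\in(\rho,1)$,

$$\lim_{\sigma\to0}\frac{\mathcal E_\delta}{\sigma^2}=\frac{\rho(1-\rho)}{\delta-\rho}.\tag{22}$$

*Proof:* For such distributions, $\operatorname{mmse}(X|X+\sqrt sG)/s\to\rho$ as $s\to0$ [24]. With $s=\sigma^2+\tau$, (1) gives $sj(\tau)\to1-\rho$. Hence $h(\tau)=(\frac{1-\rho}2+o(1))\log s$, and

$$\Phi_\delta(\sigma^2)=\Big(\frac{\delta-\rho}2+o(1)\Big)\log\sigma^2\to-\infty .$$

Since $\Phi_\delta(\tau)\ge\frac\delta2\log\tau$, it follows that $\tau_\delta\to0$. The equation $\tau_\delta j(\tau_\delta)=1-\delta$ now gives $\tau_\delta/s\to(1-\delta)/(1-\rho)$. Thus $s/\sigma^2\to(1-\rho)/(\delta-\rho)$, and $\mathcal E_\delta=(\rho+o(1))s$ yields (22). ∎

With $K=\rho N$ and $M=\delta N$, the total error in weak noise is asymptotically

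$$\frac{K(N-K)}{M-K}\,\sigma^2 .$$

For $K\ll M$ this reduces to the expression $KN\sigma^2/M$ of [1]. It remains finite for every $M/N>K/N$, and Theorem 2 approaches it without knowing the positions of the components.

*Example 3:* Take $\rho=0.4$ and $\delta=0.41$, far below the rates $0.75$ and $0.59$ quoted in Section I. Given any empty band and sufficiently long bursts, the error per sample in weak noise is at most about $24\sigma^2$. Noiseless samples can be reconstructed to any prescribed mean square accuracy, by adding a weak artificial noise and taking the bursts long enough.

## VII. Conclusion

For the signal model considered here, the burst length does not affect the limiting information in the available samples of a full-band signal. Long bursts, together with a narrow empty band, allow a fixed number of fast transforms to approach the minimal error (3). Both features are familiar in audio, as packet loss and as the guard band below the Nyquist frequency.

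The result has limits. The coefficients are independent and symmetric, with a known distribution. The algorithm needs the empty band. The constant $\ell_0$ comes from a limiting argument and has not been estimated, so no claim is made for the short frames and bursts used in the experiments of [1].

## Appendix A: Proof of Theorem 1

Put $\mathbf u^t=\tilde{\mathbf V}^t-\mathbf V$ and $\mathbf r^t=\mathbf Y^t-\mathbf V$. Equations (9) and (10) take the form

$$\mathbf r^t=\mathbf M_t\mathbf u^t,\qquad\mathbf M_t=\mathbf I-\mathbf D(w_t+\tau_t)\mathbf J_t,\qquad u_k^t=f_t(\theta_k,\zeta_k,r_k^{t-1}).$$

The function $f_t$ is piecewise continuous in $\theta$, and it is Lipschitz and odd in $(\zeta,r)$. The function $f_0$ does not depend on $r$. By construction, at $r=\sqrt{\tau_{t-1}(\theta)}\,G$ we have

$$E[Gf_t]=0,\qquad Ef_t^2=w_t(\theta).\tag{23}$$

*Matrix entries:* Call $\mathbf B$ *polynomial* if it is a fixed real linear combination of products of $\boldsymbol\Pi$ and matrices $\mathbf D(g)$, where the $g$ are cosine polynomials. Replace $\boldsymbol\Pi$ by $P$ and $\mathbf D(g)$ by $g(\theta+\Lambda/L)$ to obtain an operator $B(\theta)$. The *symbol* of $\mathbf B$ is $\hat B(\theta)=\langle1,B(\theta)1\rangle$.

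We claim that $\hat B$ is a cosine polynomial and that, almost surely, for all polynomial $\mathbf B$,

$$\max_{k,l}\big|(\mathbf B-\mathbf D(\hat B))_{kl}\big|\le N^{-1/2+o(1)}.\tag{24}$$

In the time domain, $\mathbf D(\cos m\theta)$ averages the two shifts by $\pm m$, with reflection at the ends. Hence $\mathbf C^T\mathbf B\mathbf C$ is a band matrix of bounded width with bounded entries. Away from the ends, its entry $(n,n+m)$ is a fixed function of the marks near $n$. The mean $\gamma_m$ of this entry does not depend on $n$. By reversibility of $\xi$, we have $\gamma_m=\gamma_{-m}$. Expanding the products gives $\hat B(\theta)=\sum_m\gamma_me^{im\theta}$.

Thus $E\mathbf B-\mathbf D(\hat B)$ has boundedly many nonzero entries in the time domain, and entries $O(1/N)$ in the DCT domain. Changing the mark of one sample changes $B_{kl}$ by $O(1/N)$. The bounded difference inequality for a mixing finite Markov chain [25] then gives

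$$\Pr\big(|B_{kl}-EB_{kl}|>z\big)\le2e^{-\kappa Nz^2}$$

for some $\kappa>0$. The Borel–Cantelli lemma proves (24) for each of the countably many products of $\boldsymbol\Pi$ and $\mathbf D(\cos m\theta)$, and linearity gives the rest. From now on, fix a pattern for which (24) holds.

For continuous even $w_t$, the Weierstrass theorem and the Neumann series approximate $\mathbf J_t$ by polynomial matrices. The approximation is in operator norm, uniformly in $N$, and the operators $B(\theta)$ converge uniformly in $\theta$. By (5), the limiting symbol is $1/(w_t+\tau_t)$. This shows that $\tau_t$ is even, continuous and periodic.

The same approximation now applies to $\mathbf M_t$. Using $\mathbf J_t\mathbf D(w_t)\mathbf J_t=\mathbf J_t$, we find that

$$\mathbf M_t\text{ has symbol }0,\qquad\mathbf M_t\mathbf D(w_t)\mathbf M_t^T\text{ has symbol }\tau_t.\tag{25}$$

After subtracting their symbols, the polynomial approximants of $\mathbf M_t$ may be assumed to have symbol zero.

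*Graph sums:* Let $\mathcal A$ consist of the sums of a polynomial matrix and a matrix of operator norm at most $N^{-1/2+o(1)}$. By (24), $\mathcal A$ is closed under products, transposition and taking the diagonal part. Its off-diagonal entries are at most $N^{-1/2+o(1)}$.

Consider a connected rooted multigraph with even degrees. Put a matrix from $\mathcal A$ on each edge and a diagonal matrix from $\mathcal A$ on each vertex. Label the vertices by distinct indices, with label $k$ at the root. The *value* of the graph is the sum, over these labelings, of the product of the corresponding matrix entries. Loops are absorbed into the vertex weights.

*Lemma 3:* If two vertices are joined by three edge-disjoint paths, the value is at most $N^{-1/2+o(1)}$ in modulus, uniformly in $k$.

*Proof:* We use induction on the number $p$ of nonroot vertices. If all of them have degree at least four, there are at least $2p+1$ edges. The value is then at most $N^{p-(2p+1)/2+o(1)}$.

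Otherwise some nonroot vertex has degree two. Sum its label over all indices, and subtract the terms in which it equals the label of another vertex. The full sum replaces its two edges by one edge or loop, carrying a product of matrices from $\mathcal A$. Each subtracted term merges it with another vertex.

All resulting graphs have even degrees and fewer vertices. The two given vertices have degree greater than two, so they stay distinct, and they are still joined by three edge-disjoint paths. ∎

A connected graph with even degrees and no such pair of vertices is a *cactus*: every edge lies on exactly one cycle.

*Tree fields:* Consider a finite rooted tree with a polynomial matrix of symbol zero on each edge. At each nonroot vertex put a function $\phi(\theta,\zeta)$, which is a finite sum of products of a cosine polynomial and a bounded function of $\zeta$. We require two properties:

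- $\phi$ is odd in $\zeta$ if the degree of the vertex is odd, and even otherwise.
- $E\phi(\theta,\zeta)=0$ if the vertex has exactly one child.

Label the vertices by distinct indices, with $k$ at the root. An edge contributes its matrix entry, with the parent's label as the row. A nonroot vertex with label $l$ contributes $\phi(\theta_l,\zeta_l)$. The *tree sum* at $k$ is the sum of the products of these contributions over all labelings. It is independent of $\zeta_k$.

A tree whose root has one child is a *branch*. A finite sum of tree sums of branches is a *tree field*.

To find the mean of a product of tree sums at $k$, group the labelings according to which vertices of different trees share a label. Each group gives the value of a glued graph, whose vertex weights are the means of the products of the $\phi$. The value vanishes if a nonroot vertex has odd degree. It also vanishes if a nonroot vertex belongs to only one tree and has degree two. In the remaining graphs all degrees are even, so by Lemma 3 only cacti contribute in the limit.

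Direct every edge from child to parent. We claim that in a contributing cactus every cycle has length two, and both of its edges leave the vertex farther from the root.

Argue inward from the outermost cycles. Take a cycle whose descendant cycles have this form, and a vertex on it other than the one nearest to the root. If this vertex belonged to one tree only, no descendant cycle could be attached to it, since such a cycle has edges from two trees. It would then have degree two, which is excluded. So it belongs to at least two trees and has at least two outgoing edges. These must be its two edges on the cycle. Two such vertices cannot be adjacent, which proves the claim.

The contributing graphs are therefore obtained by pairing the branches at the root, never two from the same tree, and gluing each pair along an isomorphism. In such a doubled tree we sum from the leaves inward, using (24). The excluded labels cost $O(N^{-1+o(1)})$ at each vertex, and the sums are absolutely bounded by the Cauchy–Schwarz inequality.

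Up to an error that vanishes uniformly in $k$, the mean is thus a sum over pairings of products of factors $s(T,T')(\theta_k)$. If the branches $T,T'$ have top matrices $\mathbf B,\mathbf B'$ and top functions $\phi,\phi'$, then $s(T,T')$ is the symbol of

$$\mathbf B\,\mathbf D\Big(E[\phi\phi']\sum_{\chi}\prod_is(T_i,T'_{\chi(i)})\Big)\mathbf B'^T.\tag{26}$$

Here $\chi$ runs over the bijections between their sub-branches $T_i$ and $T_i'$.

This is the pairing formula for Gaussian variables and their Hermite polynomials. Let $\mathbf r$ be a tree field, with $s=s(\mathbf r,\mathbf r)$ defined by bilinearity. The moments of $r_k$ approach those of $\mathcal N(0,s(\theta_k))$, uniformly in $k$.

Let $r_k^{\circ m}$ be the part of the expansion of $r_k^m$ in which all nonroot labels are distinct. Let $\mathrm{He}_m(\cdot\,;s)$ be the monic Hermite polynomial for variance $s$. Expanding the square and applying the pairing formula to each term gives

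$$\max_kE\big(r_k^{\circ m}-\mathrm{He}_m(r_k;s(\theta_k))\big)^2\to0.\tag{27}$$

*One polynomial step:* Consider a finite sum

$$p(\theta,\zeta,r)=\sum_m\phi_m(\theta,\zeta)\,\mathrm{He}_m(r;s(\theta)),\tag{28}$$

where $\phi_m$ is admissible at a vertex with $m$ children. Let $\mathbf B$ be polynomial with symbol zero. By (27), applying $\mathbf B$ to the vector $(p(\theta_l,\zeta_l,r_l))_l$ gives

$$\sum_m\sum_lB_{kl}\,\phi_m(\theta_l,\zeta_l)\,r_l^{\circ m},$$

up to a vanishing normalized mean square error.

This is a tree field, apart from the terms in which the label $k$ occurs a second time. The term $l=k$ is negligible by (24). In the other such terms, a deeper vertex is merged with the root, so the root has an outgoing edge. The cactus argument above applies to the second moment of such a term. It shows that every edge at the root of a contributing cactus is incoming. These terms are therefore negligible as well.

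By (26), the variance of the new tree field is the symbol of $\mathbf B\mathbf D(\mu)\mathbf B^T$, where

$$\mu=\sum_mm!\,s^mE\phi_m^2=E\,p(\theta,\zeta,\sqrt sG)^2 .$$

*Induction on $t$:* We show that for every $\epsilon>0$ there is a tree field $\mathbf r$, with variance $s$, such that

$$\limsup_N\frac1NE\|\mathbf r^t-\mathbf r\|_2^2\le\epsilon,\qquad\int_0^\pi|s-\tau_t|\,d\theta\le\epsilon.\tag{29}$$

Assume (29) for $t-1$, with small $\epsilon$. Then $s$ is a nonzero, nonnegative cosine polynomial, so it is positive almost everywhere. Replacing $\mathbf r^{t-1}$ by $\mathbf r$ in $f_t$ changes $\mathbf u^t$ by $O(\epsilon)$ in normalized mean square.

Expand $f_t(\theta,\zeta,\sqrt sG)$ in Hermite polynomials. The coefficients have the required parities, because $f_t$ is odd. By (23), the mean of the coefficient of $G$ is $O(|\sqrt s-\sqrt{\tau_{t-1}}|)$. Removing it costs $O(\epsilon)$ in mean square over $(\theta,\zeta,G)$. Truncating the expansion and approximating its coefficients gives a function $p$ of the form (28), within $O(\epsilon)$ of $f_t$ in the same sense.

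The variable $r_k$ is independent of $\zeta_k$ and has asymptotically Gaussian moments. Hence the same bound holds for the limit of $N^{-1}\sum_kE(f_t-p)^2(\theta_k,\zeta_k,r_k)$. By (23), we also have $\int|\mu-w_t|\,d\theta=O(\sqrt\epsilon)$. For $t=0$, the same construction uses only $\phi_0$ and needs no induction hypothesis.

Now approximate $\mathbf M_t$ by a polynomial $\mathbf B$ of symbol zero, and apply the polynomial step. The resulting tree field approximates $\mathbf r^t$.

To control its variance, note that the symbol of $\mathbf B\mathbf D(\mu-w_t)\mathbf B^T$ is bounded in modulus by that of $\mathbf B\mathbf D(|\mu-w_t|)\mathbf B^T$. The average of a symbol is the limit of the normalized trace. The $L^1$ norm of this symbol is therefore $O(\int|\mu-w_t|\,d\theta)$. By (25), the new variance is close to $\tau_t$ in $L^1$. All errors can be made arbitrarily small, which proves (29) for $t$.

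For a tree field, the convergence asserted in Theorem 1 holds with $s$ in place of $\tau_t$, by the convergence of moments. Since $q$ is Lipschitz, (29) transfers it to $\mathbf r^t$. ∎

## Appendix B: Reconstruction Algorithm

The profiles (8), the functions $\varphi$ and the dither variances depend neither on $N$ nor on the data. They are tabulated in advance.

1. Put zeros at the missing positions and calculate the DCT, $\boldsymbol\Pi\mathbf V$.
2. Set $\tilde{\mathbf V}^0=\mathbf d^0$.
3. For $t=0,\dots,T-1$, calculate $\mathbf Y^t$ by (9) and $\tilde{\mathbf V}^{t+1}$ by (10).
4. Calculate $\mathbf Y^T$ by (9). Form $\hat{\mathbf X}$ as in Step 4 of the proof of Theorem 2.
5. Return $\hat{\mathbf x}=\mathbf C^T\hat{\mathbf X}$.

With $W=w_{\max}+\eta$, the matrix $\mathbf J_t$ is applied through the series

$$\mathbf J_t=\frac1W\sum_{m\ge0}\big(\boldsymbol\Pi\,\mathbf D(1-w_t/W)\,\boldsymbol\Pi\big)^m\boldsymbol\Pi .$$

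It converges geometrically, with ratio at most $1-\sigma^2/W$, for every loss pattern. Each further term costs one DCT and one inverse DCT.

All $T$ iterations are uniformly Lipschitz. Hence a number of terms and a table size independent of $N$ suffice to change the normalized error by less than $\varepsilon/4$. The total cost is $O(N\log N)$ arithmetic operations.
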